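\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cO{\mathcal{O}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\KL{\mathrm{KL}}
\def\jp{\langle p\rangle}

\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{thm21}{Theorem 2.1}
\newtheorem*{thm22}{Theorem 2.2}

\begin{document}
\title{Long-Run Accuracy of Variational Integrators\\ at Exponentially Small Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Geometric Langevin Algorithm alternates a variational integrator of order $r$ with an
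Ornstein-Uhlenbeck step. At fixed friction $\gamma$ its invariant measure is accurate to order
$h^r$, but the same is true of non-variational integrators, and the usual error bound blows up as
$\gamma\to0$. This paper proves that for splitting methods on a torus of any dimension, and for
every analytic potential, the total variation error is $O(h^r)$ uniformly over
$\exp(-ch^{-\kappa})\le\gamma\le1$. For smooth potentials the friction may be as small as any
power of $h$. The result concerns the true invariant measure of the unmodified algorithm and
assumes nothing about the Hamiltonian dynamics. In contrast, a standard integrator that is
reversible and volume-preserving, but not variational, makes an error of order one once
$\gamma\le h^4$. The main step is a Nekhoroshev-type estimate which shows that the spurious
attractors of the algorithm carry negligible mass.
\end{abstract}

\section{Introduction}

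\paragraph{Overview}

This paper asks what variational structure contributes to the long-run statistics of a Langevin
integrator. Bou-Rabee and Owhadi \cite{BoOw} composed a variational integrator of order $r$ with
the exact Ornstein-Uhlenbeck flow, and called the result the Geometric Langevin Algorithm (GLA).
They proved that its invariant measure lies within $O(h^r)$ of the Boltzmann-Gibbs measure in
total variation. Apart from ergodicity, their proof needs only volume preservation and a small
one-step energy error. Abdulle, Vilmart and Zygalakis \cite{AVZ} later showed that an integrator
of order $r$ gives equilibrium averages of order $r$ whether or not it is symplectic. So at fixed
friction the order of accuracy does not distinguish variational integrators from others.

The place to look for a difference is weak friction. This regime matters in molecular dynamics,
where a thermostat should set the temperature while disturbing Newton's equations as little as
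possible. The argument of \cite{BoOw} adds up energy errors over one relaxation time. That time is
of order $1/\gamma$ (cf.~\cite{HaPa}), so the argument yields at best $h^r/\gamma$. Later work
includes expansions of the bias at fixed friction and in the overdamped limit \cite{LMS},
convergence rates uniform in $h$ at fixed friction \cite{DEMS}, and nonasymptotic bounds for convex
potentials with the friction tied to the curvature \cite{Mo,LPW,Bo26b}. For quadratic potentials
the St\"ormer-Verlet bias can be computed and does not depend on $\gamma$ \cite{BoOw,RCS}. We know
of no published bound of full order, for a general potential, in the regime $\gamma\ll h$.

We prove such a bound, with a constant independent of $\gamma$, down to frictions that are
exponentially small in a power of $1/h$. We also show that it fails if ``variational'' is weakened
to ``reversible and volume-preserving''.

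Backward error analysis \cite{BeGi,HLW} suggests the result but does not prove it. A modified
energy exists only for momenta $|p|\ll1/h$, whereas an invariant measure is determined by the whole
phase space. When $\gamma\ll h$, friction does not dominate the force until $|p|$ is of order
$1/\gamma$. In between, the noise-free algorithm can have on the order of $(h/\gamma)^n$ spurious
attractors (\S\ref{Validation}). Such multistability is familiar for weakly damped maps \cite{FGHY},
and attracting cycles are known to make Langevin splittings metastable \cite{Bo26a}. One has to show
that all of these traps are much shallower than the physical one, on time scales where the noise is
far weaker than the discretization error.

The proof has three parts.
\begin{enumerate}
\item A normal form gives $n$ almost conserved quantities on the entire phase space. They are close
to the momenta and are smooth across all step-size resonances.
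\item A weak artificial force expands volume near the resonances. Because the integrator is
incompressible, the forced chain cannot linger there, and friction brings it down to thermal
momenta. A change of measure removes the force at an affordable cost.
\item In the stationary entropy balance, the dissipation and the energy error both carry a factor
$\gamma$, which cancels.
\end{enumerate}
The first part uses the geometry of resonances of Nekhoroshev \cite{Ne,Po}, smooth resonance
cutoffs in the spirit of De Roeck and Huveneers \cite{DRH}, and Gevrey norms as in \cite{MaSa}.
Bounding the time spent near resonances by a volume argument goes back to the averaging theorems of
Anosov and Kasuga \cite{LoMe}. The interpretation of energy error as entropy production appears in
\cite{SCC}, and the use of weak noise to force Maxwellian momenta is familiar from hydrodynamic
limits \cite{OVY}.

\paragraph{Organization of the Paper}

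The results are stated in \S\ref{MainResults}, and \S\ref{Preliminaries} collects hypotheses and
elementary facts. In \S\ref{Analysis} we prove that the invariant measure is confined to thermal
momenta (Theorem~\ref{Confinement}) and deduce its accuracy (Theorem~\ref{Accuracy}).
\S\ref{Validation} exhibits the spurious attractors and proves the lower bound for non-variational
integrators (Theorem~\ref{Failure}). The almost conserved quantities are constructed in the Appendix.

\paragraph{Limitations}

The configuration space is a torus and the potential is smooth, so singular interactions are not
covered. The constants depend on the dimension, and the exponent $\kappa$ is not optimized. We do
not determine what happens below the friction threshold. In particular, the limit $\gamma\to0$ at
fixed $h$ remains open. The theorems describe the invariant measure, not the time needed to reach it.

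\section{Main Results of Paper} \label{MainResults}

\paragraph{Inertial Langevin}

Let $\T^n=(\R/2\pi\Z)^n$, and write $x=(q,p)\in\T^n\times\R^n$. We take unit masses and choose units
in which the temperature is one. The equations are
\[
dq=p\,dt,\qquad dp=-\nabla U(q)\,dt-\gamma p\,dt+\sqrt{2\gamma}\,dW .
\]
For every $\gamma>0$ they preserve the Boltzmann-Gibbs measure
\[
\mu(dx)\propto e^{-H(x)}dx,\qquad H(q,p)=\tfrac12|p|^2+U(q).
\]
The Hamiltonian flow of $H$ is denoted by $\vartheta_t$.

\paragraph{Geometric Langevin Algorithm}

Let $\theta_h$ be a splitting method of order $r$ for $\vartheta_h$ (Assumption~\ref{sa2}). Put
\[
\alpha=e^{-\gamma h},\qquad \delta=1-\alpha,\qquad \sigma^2=1-\alpha^2 .
\]
GLA is the Markov chain $X_k=(q_k,p_k)$ given by
\begin{equation} \label{GLA}
X_{k+1}=\theta_h(q_k,\ \alpha p_k+\sigma\xi_k),
\end{equation}
where the $\xi_k$ are independent standard normal vectors. For small $h$ it has a unique invariant
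probability measure $\mu_{h,\gamma}$ (Lemma~\ref{basic}).

\paragraph{Properties of GLA}

Let $\hat U(m)$, $m\in\Z^n$, be the Fourier coefficients of $U$. Define
\begin{equation} \label{parameters}
\kappa=\frac1{60n^2},\quad K=\lfloor h^{-\kappa}\rfloor,\quad R=\frac1{hK^3},\quad
\eta=e^{-K}+\sum_{|m|>K}|m|\,|\hat U(m)| ,
\end{equation}
and the friction threshold
\[
\gamma_*(h)=\sqrt\eta .
\]
For smooth $U$ one has $\gamma_*(h)=O(h^N)$ for every $N$. For analytic $U$ there is $c>0$ such that
$\gamma_*(h)\le\exp(-ch^{-\kappa})$ for small $h$.

The first result says that $\mu_{h,\gamma}$ has Gaussian tails almost up to the momentum $1/h$ at
which the integrator stops resolving the force. We write $\jp=1+|p|$.

\begin{theorem}[Confinement] \label{Confinement}
Under Assumptions~\ref{sa1} and \ref{sa2} there are $h_c,C>0$ such that, whenever $h<h_c$ and
$\gamma_*(h)\le\gamma\le1$,
\[
\int\exp\Big(\tfrac1{45}\min(|p|,R)^2\Big)\,d\mu_{h,\gamma}\le C .
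\]
Moreover, each moment $\mu_{h,\gamma}(\jp^j)$ is bounded uniformly in such $h$ and $\gamma$.
\end{theorem}

The main result follows. As in \cite{BoOw}, $|\nu-\nu'|_{TV}=\sup_{|f|\le1}|\nu(f)-\nu'(f)|$.

\begin{theorem}[Long-Run Accuracy] \label{Accuracy}
Under Assumptions~\ref{sa1} and \ref{sa2} there are $h_c,C>0$ such that, for $h<h_c$,
\[
\sup_{\gamma_*(h)\le\gamma\le1}|\mu_{h,\gamma}-\mu|_{TV}\le Ch^r .
\]
In the same range of $\gamma$, $|\mu_{h,\gamma}(f)-\mu(f)|\le C_jh^r$ for all measurable $f$ with
$|f|\le\jp^j$, and $0\le\mu_{h,\gamma}(|p|^2)-n\le Ch^{2r}$.
\end{theorem}

Since the friction can be taken smaller than the discretization error, one trajectory of GLA also
computes the equilibrium time correlations of Newton's equations to full order.

\begin{corollary}[Hamiltonian Correlations] \label{Correlations}
Under the same assumptions, let $f$ be bounded and measurable, let $g$ be $C^2$ and bounded together
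with its first two derivatives, and let $t>0$. There is $C>0$ such that for $h<h_c$,
$\gamma_*(h)\le\gamma\le h^r$, $0\le jh\le t$ and every initial condition, almost surely
\[
\Big|\lim_{N\to\infty}\frac1N\sum_{k<N}f(X_k)\,g(X_{k+j})-\int f\cdot(g\circ\vartheta_{jh})\,d\mu\Big|
\le Ch^r .
\]
\end{corollary}

The last theorem shows that the variational hypothesis cannot be dropped. Let $n=1$, and apply the
St\"ormer-Verlet formulas with a periodic force $F_h$ such that $F_h=-U'+O(h^2)$ in every $C^j$
norm:
\begin{equation} \label{modVerlet}
p_{1/2}=p+\tfrac h2F_h(q),\qquad q'=q+hp_{1/2},\qquad p'=p_{1/2}+\tfrac h2F_h(q').
\end{equation}
This map is second-order accurate, reversible and area-preserving. It comes from a single-valued
discrete Lagrangian exactly when the mean $\bar F_h$ of $F_h$ over the circle is zero.

\begin{theorem}[Loss of Accuracy] \label{Failure}
Let $U$ be smooth, use \eqref{modVerlet} in place of $\theta_h$ in \eqref{GLA}, and suppose that
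$|\bar F_h|\ge h^N$ for some $N$ and all small $h$. There are $h_c,c>0$ such that, for $h<h_c$ and
$0<\gamma\le1$,
\[
|\mu_{h,\gamma}-\mu|_{TV}\ge c\min\big(1,\ |\bar F_h|/\gamma\big).
\]
For the simplified Takahashi-Imada method and $U=-\cos q+\frac12\sin2q$, the error is therefore at
least a constant times $\min(1,h^4/\gamma)$.
\end{theorem}

\paragraph{Implications}

A friction $\gamma$ perturbs time correlations by $O(\gamma)$. Balancing this against a sampling
error $h^r/\gamma$ would give only order $r/2$. Corollary~\ref{Correlations} gives order $r$, and it
needs no ergodic hypothesis: the Hamiltonian flow may be integrable, chaotic or mixed.

Theorems~\ref{Accuracy} and \ref{Failure} separate two integrators that the fixed-friction theory
treats alike. In the example of Theorem~\ref{Failure} with $\gamma=h^4$, St\"ormer-Verlet has error
$O(h^2)$, while its Takahashi-Imada modification does not converge at all. Variational structure is
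not the only conceivable route to such accuracy. By \cite{BoOw}, a map that conserves both energy and
volume gives no error, and such maps have recently been constructed for a class of systems with
$n\ge2$ \cite{EV}. The point of Theorem~\ref{Accuracy} is that the explicit methods in everyday use
need no modification.

\begin{Remark}
The schemes OBABO, OABAO, BAOAB and ABOBA \cite{LMS,LPW} are cyclic rearrangements of \eqref{GLA}
with one of the two forms of St\"ormer-Verlet. Their invariant measures are obtained from
$\mu_{h,\gamma}$ by an Ornstein-Uhlenbeck step, which preserves $\mu$, and at most one half-step of
symplectic Euler, which moves $\mu$ by $O(h^2)$ (see \eqref{onestep}). So the total variation bound
of Theorem~\ref{Accuracy} holds for all four with $r=2$.
\end{Remark}

\section{Preliminaries} \label{Preliminaries}

\begin{Assumption}[Potential Energy] \label{sa1}
$U\in C^\infty(\T^n,\R)$.
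\end{Assumption}

\begin{Assumption}[Variational Integrator] \label{sa2}
The map $\theta_h$ has the following properties.
\begin{description}
\item[V1)] It is a composition of finitely many drifts $(q,p)\mapsto(q+a_ihp,p)$ and kicks
$(q,p)\mapsto(q,p-b_ih\nabla U(q))$, with fixed real coefficients satisfying $\sum a_i=\sum b_i=1$.
\item[V2)] These coefficients define a method of order at least $r\ge1$ for every smooth potential.
\end{description}
\end{Assumption}

Such maps are exact symplectic, and they are the standard explicit variational integrators
\cite{MaWe,HLW}. They include the methods of order one, two and four tested in \cite{BoOw}. Each
preserves volume and changes $p$ by at most $Ch$.

Throughout, $C$ and $c$ denote positive constants that may depend on $n$, $U$ and the method, but not
on $h$ or $\gamma$. The step-size is always small enough, and $o(1)$ refers to $h\to0$, uniformly in
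$\gamma$. For $\gamma_*(h)\le\gamma\le1$ the definitions give
\begin{equation} \label{standing}
\begin{gathered}
\gamma h/2\le\delta\le\gamma h\le h\le K^{-60n^2},\qquad \delta\le\sigma^2\le2\delta,\\
\delta\ge e^{-K},\qquad \eta/\delta=O(h^N)\ \text{ for every }N .
\end{gathered}
\end{equation}
We write $\cO f(q,p)=\E f(q,\alpha p+\sigma\xi)$ for the Ornstein-Uhlenbeck step, and
$\cP f=\cO(f\circ\theta_h)$ for the transition operator of GLA. The standard normal law on $\R^n$ is
$\cN$.

\begin{lemma} \label{basic}
For small $h$ and $0<\gamma\le1$, the law of $X_2$ has a positive density bounded by
$C(h\delta)^{-n}$, for every initial condition. GLA has a unique invariant probability measure. Under
it, $|p|$ is stochastically dominated by $|\xi|+Ch/\delta$, where $\xi\sim\cN$. The same holds for
\eqref{modVerlet}.
\end{lemma}

\begin{proof}
Write $\hat p_k=\alpha p_k+\sigma\xi_k$. Lifted to $\R^n$, the map $\hat p_0\mapsto q_1$ has derivative
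$h(\mathrm{Id}+O(h^2))$, so it is a diffeomorphism. The preimages of a point of $\T^n$ are at mutual
distance at least $c/h$. Hence $q_1$ has a positive density bounded by $C(h\sigma)^{-n}$. Given $X_1$,
the vector $\hat p_1$ has a positive density bounded by $\sigma^{-n}$. Since
$X_2=\theta_h(q_1,\hat p_1)$ and $\theta_h$ preserves volume, the first claim follows. It implies
uniqueness. Next,
\begin{equation} \label{pathwise}
p_k=\alpha^kp_0+Z_k+O(h/\delta),\qquad Z_k=\sigma\sum_{j<k}\alpha^{k-1-j}\xi_j ,
\end{equation}
and $Z_k$ is a centered Gaussian vector with covariance at most $\mathrm{Id}$. This gives tightness,
hence existence by the Feller property, and also the domination.
\end{proof}

We use the following standard properties of the relative entropy $\KL$. By the Gaussian logarithmic
Sobolev inequality \cite[Ch.~5]{BGL}, the step $p\mapsto\alpha p+\sigma\xi$ multiplies
$\KL(\,\cdot\,|\,\cN)$ by at most $\alpha^2$. The squared Hellinger distance is at most the relative
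entropy, so by the Cauchy-Schwarz inequality
\begin{equation} \label{hellinger}
|\nu(f)-\nu'(f)|^2\le2\,\KL(\nu|\nu')\,\big(\nu(f^2)+\nu'(f^2)\big).
\end{equation}
Finally, for every event $A$,
\begin{equation} \label{entropyineq}
\nu(A)\log\big(1/\nu'(A)\big)\le\KL(\nu|\nu')+\log2 .
\end{equation}

\section{Analysis of GLA} \label{Analysis}

Except in Lemma~\ref{balance}, it is assumed in this section that $\gamma_*(h)\le\gamma\le1$.

\subsection{Almost Conserved Quantities}

Beyond volume preservation, the variational structure enters through two deterministic lemmas. Both
are proved in the Appendix. The first is backward error analysis, with the dependence on the momentum
made explicit.

\begin{lemma}[Modified Energy] \label{energy}
There is a smooth function $\tilde H=H+G$ on $\T^n\times\R^n$ such that
\begin{equation} \label{Hconserved}
|\tilde H\circ\theta_h-\tilde H|\le C\eta/h\qquad\text{for }|p|\le R,
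\end{equation}
and such that everywhere, for multi-indices $|\lambda|\le2$,
\begin{equation} \label{Gbounds}
|\partial_p^\lambda G|\le CK^{-1}\jp^{2-|\lambda|},\qquad |\partial_p^\lambda G|\le Ch^r\jp^{2r+2}.
\end{equation}
\end{lemma}

The second lemma holds at all momenta. Let $\cM=\{m\in\Z^n:0<|m|\le K^2\}$. A \emph{resonant
hyperplane} is a set $\{y\in\R^n:m\cdot y=2\pi l\}$ with $m\in\cM$ and $l\in\Z$. Put
\[
w=K^{-15n^2},\qquad L=K^{2n^2},
\]
and let $\cR$ be the set of points $(q,p)$ such that $hp$ lies within $2w$ of a resonant hyperplane.

\begin{lemma}[Adiabatic Momenta] \label{momenta}
There is a smooth map $J:\T^n\times\R^n\to\R^n$ such that everywhere
\[
|J\circ\theta_h-J|\le C\eta/h,\qquad |J-p|\le R/K,\qquad |\nabla_pJ|\le L,\qquad|\nabla_p^2J|\le1/K,
\]
and such that $|\nabla_pJ-\mathrm{Id}|\le1/K$ outside $\cR$.
\end{lemma}

Thus friction decreases $|J|$ at the expected rate outside $\cR$. Inside $\cR$ it need not, and this
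is where the spurious attractors of \S\ref{Validation} lie.

\subsection{Escape from Resonances}

It will be seen below that climbing from thermal momenta to $|p|\approx R/2$ has probability
$e^{-cR^2}$. The next lemma shows that coming back down is far more likely, from anywhere.

\begin{lemma} \label{descent}
Let $T=\lceil K^2/\delta\rceil$. For every $x=(q,p)$ with $|p|\le1/\delta$,
\[
\Prob^x\big\{|p_k|\le R/10\text{ for some }k\le T+2\big\}\ge e^{-R^2/K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an expanding force.} Let $w'=2wK^2$. Choose a smooth $2\pi$-periodic function $\omega$
with $\omega'=1$ on $[-w',w']$, and with $-Cw'\le\omega'\le1$ and $|\omega|\le Cw'$ everywhere. Set
\[
u(p)=\frac{K^3L}{h}\sum_{m\in\cM}\omega(h\,m\cdot p)\frac m{|m|^2}.
\]
Then $\operatorname{div}u=K^3L\sum_m\omega'(h\,m\cdot p)$, and on $\cR$ at least one term of this sum
equals one. There are at most $CK^{2n}$ terms, and $K^3L\cdot K^{2n}w'\le2K^{-6}$. Therefore
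\begin{equation} \label{ubounds}
|u|\le R/K^2,\qquad|\nabla u|\le CK^{7n^2},\qquad\operatorname{div}u\ge K^3L\,1_{\cR}-1 .
\end{equation}
Run GLA for two steps and call the result $Y_0$. Then continue for $T$ steps with the forced chain
\[
Y_{k+1}=\theta_h\big(q_k,\ \tau(p_k)+\sigma\xi_k\big),\qquad\tau(p)=p+\delta\,(u(p)-p).
\]
In Steps 1--3, $(q_k,p_k)$ denotes $Y_k$ and the $\xi_k$ are fresh normal vectors. The force adds at
most $\sup|u|=o(1/\delta)$ to the error term in \eqref{pathwise}. A union bound over $k$ gives
\begin{equation} \label{nofar}
\Prob\big\{\max_{k\le T}|p_k|>2/\delta\big\}\le CT\,e^{-1/(16\delta^2)}=o(1).
\end{equation}

\emph{Step 2: little time is spent in $\cR$.} By \eqref{standing} and \eqref{ubounds},
$\delta(1+|\nabla u|)^2=o(1)$. So $\tau$ is a diffeomorphism of $\R^n$, and
\[
\log\det\nabla\tau\ge\delta\,(K^3L\,1_{\cR}-C).
\]
Weighting a density by $\det\nabla\tau$ and then transporting it by $\tau$ leaves its supremum
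unchanged. Gaussian convolution in $p$ and transport by $\theta_h$ do not increase the supremum. By
Lemma~\ref{basic} and induction, the law of $Y_T$ weighted by $\prod_{k<T}\det\nabla\tau(p_k)$ has
density at most $C(h\delta)^{-n}$. Hence
\[
\E\Big\{\prod_{k<T}\det\nabla\tau(p_k)\ ;\ |p_T|\le2/\delta\Big\}\le C(h\delta^2)^{-n}\le e^{CK}.
\]
Let $t_k=\delta\sum_{j<k}1_{\cR}(Y_j)$. The product is at least $\exp(K^3L\,t_T-CK^2)$. Markov's
inequality and \eqref{nofar} give
\begin{equation} \label{nores}
\Prob\{t_T>1/L\}\le e^{CK^2-K^3}+o(1)=o(1).
\end{equation}

\emph{Step 3: the forced chain descends.} Let $\ell=\frac12\log(1+|J|^2)$. We claim that, when
$R/10<|p_k|\le2/\delta$,
\begin{equation} \label{elldrift}
\E\{\ell(Y_{k+1})\,|\,Y_k\}-\ell(Y_k)\le\delta\big(-\tfrac12+3L\,1_{\cR}(Y_k)\big).
\end{equation}
By Lemma~\ref{momenta}, $|\nabla_p^2\ell|\le CL^2$ everywhere. For $|p|\ge R/20$ we also have
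$J=p+o(|p|)$ and
\[
|\nabla_p^2\ell|\le C\big(L^2|p|^{-2}+K^{-1}|p|^{-1}\big).
\]
Consider the three parts of a step in turn.
\begin{itemize}
\item The map $\tau$ changes $\ell$ to first order by
$\delta\,J\cdot\nabla_pJ\,(u-p)/(1+|J|^2)$. This equals $-\delta(1+o(1))$ outside $\cR$, and is at
most $2L\delta$ on $\cR$. The remainder is at most $C\delta^2(L^2+|p|/K)=o(\delta)$.
\item The noise has mean zero. Splitting according to whether $|\xi|\le R/40$, its contribution is at
most $C\sigma^2\big(o(1)+L^2\,\E\{|\xi|^2;|\xi|>R/40\}\big)=o(\delta)$.
\item The map $\theta_h$ changes $\ell$ by at most $C\eta/h=o(\delta)$.
\end{itemize}
This proves \eqref{elldrift}.

Let $k_*$ be the first $k$ at which $|p_k|\le R/10$, or $|p_k|>2/\delta$, or $t_k>1/L$, or $k=T$. We
have $\ell\ge0$ and $\E\,\ell(Y_0)\le CK$. Optional stopping in \eqref{elldrift} gives
\[
\tfrac12\delta\,\E k_*\le CK+3L(1/L+\delta).
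\]
So $\Prob\{k_*=T\}\le C/K$. Together with \eqref{nofar} and \eqref{nores}, this shows that the forced
chain reaches $\{|p|\le R/10\}$ by time $T$ with probability at least $1/2$.

\emph{Step 4: removing the force.} The force shifts each Gaussian increment by $\delta u$. So the
relative entropy of the forced path law with respect to that of GLA is at most
\[
\frac{T\delta^2\sup|u|^2}{2\sigma^2}\le\frac{R^2}{K^2}.
\]
By \eqref{entropyineq}, the same event has probability at least
$\frac14e^{-2R^2/K^2}\ge e^{-R^2/K}$ for GLA.
\end{proof}

\subsection{Confinement}

\begin{thm21}[Confinement]
For small $h$ and $\gamma_*(h)\le\gamma\le1$, the integral of $\exp(\frac1{45}\min(|p|,R)^2)$ against
$\mu_{h,\gamma}$ is bounded uniformly, and so is each moment of $|p|$.
\end{thm21}

\begin{proof}
By \eqref{Gbounds},
\[
\tilde H=(\tfrac12+o(1))|p|^2+O(1),\qquad\nabla_p\tilde H=p+o(\jp),\qquad|\nabla_p^2\tilde H|\le2 .
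\]
Taylor's formula gives
\[
\tilde H(q,\alpha p+\sigma\xi)\le\tilde H+\nabla_p\tilde H\cdot(\sigma\xi-\delta p)
+2\delta^2|p|^2+2\sigma^2|\xi|^2 .
\]
For any vector $v$,
\[
\E\,e^{(\sigma v\cdot\xi+2\sigma^2|\xi|^2)/4}
=(1-\sigma^2)^{-n/2}\exp\Big(\frac{\sigma^2|v|^2}{32(1-\sigma^2)}\Big).
\]
Since $\sigma^2\le2\delta$, it follows that
\begin{equation} \label{OUdrift}
\cO\,e^{\tilde H/4}\le e^{\tilde H/4}\,e^{\delta(C-|p|^2/8)} .
\end{equation}
Define
\[
V_{\max}=e^{R^2/32},\qquad V=\min(e^{\tilde H/4},V_{\max}),\qquad B=\{\tilde H\ge R^2/8\}.
\]
On $B$ the function $V$ takes its maximal value. Outside $B$ we have $|p|\le R$, so
\eqref{Hconserved} applies. In both cases $V\circ\theta_h\le e^\delta V$. Combining this with
\eqref{OUdrift}, and noting that $V\le C$ where $|p|$ is bounded, we obtain
\begin{equation} \label{Vdrift}
\cP V\le(1-\delta)V+C\delta\quad\text{outside }B,\qquad\cP V\le V\quad\text{on }B.
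\end{equation}
Integration against $\mu_{h,\gamma}$ yields
\begin{equation} \label{cold}
\mu_{h,\gamma}(V1_{B^c})\le C .
\end{equation}

It remains to estimate $\mu_{h,\gamma}(B)$. By \eqref{Vdrift}, $\cP^kV\le V+CK^2$ everywhere for
$k\le T+2$. On $\{|p|\le R/10\}$ we have $V\le e^{R^2/600}$, so there $\cP^kV\le V_{\max}/2$ for these
$k$. Lemma~\ref{descent} and the strong Markov property give
\[
\cP^{T+2}V\le V-\tfrac12e^{-R^2/K}V_{\max}\qquad\text{on }B\cap\{|p|\le1/\delta\}.
\]
The function $\cP^{T+2}V-V$ has mean zero under $\mu_{h,\gamma}$ and is at most $CK^2$. Hence
\[
\mu_{h,\gamma}(B\cap\{|p|\le1/\delta\})\le CK^2e^{R^2/K-R^2/32}.
\]
By Lemma~\ref{basic}, $\mu_{h,\gamma}\{|p|>1/\delta\}\le Ce^{-1/(16\delta^2)}\le e^{-R^2}$. Therefore
$\mu_{h,\gamma}(B)\le e^{-R^2/40}$. With \eqref{cold}, this proves the exponential bound.

That bound controls the moments on $\{|p|\le R\}$. By Lemma~\ref{basic} and the Cauchy-Schwarz
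inequality, the rest of the $j$th moment is at most $C_j\delta^{-j}e^{-R^2/90}$. This is bounded,
because $1/\delta\le e^K$ and $R\ge K$.
\end{proof}

\subsection{Long-Run Accuracy}

Write $\mu^+=\mu_{h,\gamma}$, and let $\mu^-=\mu^+\cO$ be the stationary law just after the
Ornstein-Uhlenbeck step. Then $\theta_h$ carries $\mu^-$ to $\mu^+$, and the two measures have the
same $q$-marginal $\nu$. Write $\mu=\pi\otimes\cN$, and define
\[
E^\pm=\KL(\mu^\pm\,|\,\nu\otimes\cN),\qquad\cD=\mu^-(H\circ\theta_h-H).
\]
So $\cD$ is the mean energy error per step in a stationary run. The next lemma bounds the sampling
error in terms of $\cD$, for every friction, and makes no use of a relaxation rate.

\begin{lemma} \label{balance}
For small $h$ and all $0<\gamma\le1$,
\[
\sigma^2E^+\le\cD,\qquad|\mu^+-\mu|_{TV}\le C\big(h^r+\sqrt{E^+}\big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{basic}, $\mu^\pm$ have bounded densities and finite second moments. Their differential
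entropies are therefore finite, and they are equal because $\theta_h$ preserves volume. Hence
\[
\KL(\mu^+|\mu)-\KL(\mu^-|\mu)=\mu^+(H)-\mu^-(H)=\cD .
\]
The chain rule gives $\KL(\mu^\pm|\mu)=\KL(\nu|\pi)+E^\pm$. The Gaussian entropy contraction, applied
conditionally on $q$, gives $E^-\le\alpha^2E^+$. So $\cD=E^+-E^-\ge\sigma^2E^+$.

For the second claim, let $k_0=\lceil t_0/h\rceil$, where $t_0$ is a small constant. Define a Markov
kernel $Q$ on $\T^n$ as follows: from $q_0$, draw $p_0\sim\cN$, run $k_0$ steps of GLA, and return
$q_{k_0}$. We first show that $Q$ has a density bounded below by some $c_0>0$.

Fix the noise and lift positions to $\R^n$. The Jacobian matrix of one step has the form
\[
\begin{bmatrix}\mathrm{Id}+O(h^2)&h\,\mathrm{Id}+O(h^2)\\O(h)&\mathrm{Id}+O(h)\end{bmatrix},
\]
uniformly on phase space. With $t=k_0h$, it follows that
$\partial q_{k_0}/\partial p_0=t\,\mathrm{Id}+O(t^2)$. Choose $t_0$ so that the error term has norm at
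most $t/2$. Then $p_0\mapsto q_{k_0}$ is a diffeomorphism of $\R^n$, its Jacobian determinant is at
most $(2t)^n$, and it maps a ball $\{|p_0|\le C/t\}$ onto a set that covers the torus. This gives a
lower bound on the density that does not depend on $q_0$, on the noise, on $h$ or on $\gamma$.
Consequently, after decreasing $c_0$ if necessary,
\begin{equation} \label{doeblin}
|\nu Q-\pi Q|_{TV}\le(1-c_0)\,|\nu-\pi|_{TV}.
\end{equation}

Next, \eqref{taylor} and {\bf V2} give $|H\circ\theta_h-H|\le Ch^{r+1}\jp^{r+3}$. As in \cite{BoOw},
we use $\mu\cO=\mu$ and volume preservation to get
\begin{equation} \label{onestep}
|\mu\cP-\mu|_{TV}\le C\int|H\circ\theta_h-H|\,\big(e^{-H}+e^{-H\circ\theta_h}\big)\,dx\le Ch^{r+1}.
\end{equation}
Summing over $k_0$ steps gives $|\pi Q-\pi|_{TV}\le Ch^r$. On the other hand, $\mu^+$ is invariant, so
by \eqref{hellinger}
\[
|\nu Q-\nu|_{TV}\le|\nu\otimes\cN-\mu^+|_{TV}\le2\sqrt{E^+}.
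\]
With \eqref{doeblin} we obtain $c_0|\nu-\pi|_{TV}\le Ch^r+2\sqrt{E^+}$. Finally,
$|\mu^+-\mu|_{TV}\le2\sqrt{E^+}+|\nu-\pi|_{TV}$.
\end{proof}

In a stationary run the integrator can only give back the part of $H-\tilde H$ that the thermostat has
changed. This is why $\cD$ is proportional to $\delta$.

\begin{thm22}[Long-Run Accuracy]
For small $h$ and $\gamma_*(h)\le\gamma\le1$, one has $|\mu_{h,\gamma}(f)-\mu(f)|\le C_jh^r$ whenever
$|f|\le\jp^j$, and $0\le\mu_{h,\gamma}(|p|^2)-n\le Ch^{2r}$.
\end{thm22}

\begin{proof}
Since $H=\tilde H-G$, $\mu^-(G\circ\theta_h)=\mu^+(G)$ and $\mu^-(G)=\mu^+(\cO G)$,
\begin{equation} \label{crux}
\cD=\mu^-(\tilde H\circ\theta_h-\tilde H)+\mu^+(\cO G-G).
\end{equation}
In the first term, the integrand is at most $C\eta/h$ for $|p|\le R$ and at most $C\jp^2$ elsewhere.
The map $\theta_h$ changes $p$ by $O(h)$, so Theorem~\ref{Confinement} gives
\[
\mu^-(\jp^2;\,|p|>R)\le C\mu^+(\jp^2;\,|p|>R/2)\le Ce^{-cR^2}\le\eta .
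\]
By \eqref{standing}, the first term of \eqref{crux} is therefore at most $\delta h^{2r}$.

For the second term, Taylor's formula and \eqref{Gbounds} give
$|\cO G-G|\le C\delta h^r\jp^{2r+4}$. The function $\cO G-G$ has mean zero under $\nu\otimes\cN$,
because $\cO$ preserves that measure. By \eqref{hellinger} and the moment bounds of
Theorem~\ref{Confinement}, the second term is at most $C\delta h^r\sqrt{E^+}$. Lemma~\ref{balance} now
gives
\[
\delta E^+\le\cD\le\delta h^{2r}+C\delta h^r\sqrt{E^+}.
\]
The factor $\delta$ cancels. Thus $E^+\le Ch^{2r}$ and $0\le\cD\le C\delta h^{2r}$.

Lemma~\ref{balance} yields $|\mu^+-\mu|_{TV}\le Ch^r$. If $|f|\le\jp^j$, then comparison with
$\nu\otimes\cN$ and \eqref{hellinger} give
\[
|\mu^+(f)-\mu(f)|\le C_j\big(\sqrt{E^+}+|\nu-\pi|_{TV}\big)\le C_jh^r .
\]
The last claim follows from $\cD=\mu^+(H-\cO H)=\frac12\sigma^2(\mu^+(|p|^2)-n)$.
\end{proof}

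\begin{proof}[Proof of Corollary~\ref{Correlations}]
By Lemma~\ref{basic}, $\mu_{h,\gamma}$ is ergodic and the law of $X_2$ is absolutely continuous with
respect to it. So the time average converges almost surely to $\mu_{h,\gamma}(f\,\cP^jg)$. By
Theorem~\ref{Accuracy} this is $\mu(f\,\cP^jg)+O(h^r)$. Now
\[
\cP^jg-g\circ\theta_h^j=\sum_{i=0}^{j-1}\cP^i(\cO-1)(g\circ\theta_h^{j-i}).
\]
We have $\nabla\theta_h=\mathrm{Id}+O(h)$ and $\nabla^2\theta_h=O(h)$ uniformly, so the first two
derivatives of $g\circ\theta_h^i$ are bounded for $ih\le t$. Also $\cP^i\jp^2\le C\jp^2$ for such $i$.
Each term of the sum is thus $O(\delta\jp^2)$, and the sum is $O(\gamma\jp^2)$. The usual global error
estimate gives $|g\circ\theta_h^j-g\circ\vartheta_{jh}|\le Ch^r\jp^C$. Integrate against $\mu$ and use
$\gamma\le h^r$.
\end{proof}

\section{Validation} \label{Validation}

This section tests the hypotheses and the method of proof on two examples that can be treated by hand.

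\paragraph{Spurious Attractors}

Take symplectic Euler and switch off the noise:
\[
q'=q+h\alpha p,\qquad p'=\alpha p-h\nabla U(q').
\]
For $l\in\Z^n$, the point $(q,p)$ is fixed if
\[
p=\frac{2\pi l}{\alpha h},\qquad\nabla U(q)=-\frac{2\pi\delta}{\alpha h^2}\,l .
\]
If $U$ has a nondegenerate minimum, the second equation has a solution near it for every
$|l|\le ch/\gamma$. The linearization there is the same scheme applied to a damped harmonic
oscillator, so the fixed point attracts. For $\gamma\ll h$ there are thus at least $c(h/\gamma)^n$
attractors, although the potential is smooth and $h$ is small. In particular, the kinetic energy is
not dissipated at all large momenta. Lemma~\ref{descent} replaces the drift condition that such
dissipation would provide.

\paragraph{A Non-Variational Integrator}

\begin{proof}[Proof of Theorem~\ref{Failure}]
Write $F_h=-U_h'+\bar F_h$, where $U_h$ is periodic and $U_h=U+O(h^2)$ in every $C^j$ norm. Let
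$\theta$ be the map \eqref{modVerlet}, and let $\theta^0$ be St\"ormer-Verlet for $U_h$. Then,
uniformly,
\[
\theta(x)=\theta^0(x)+(0,h\bar F_h)+O(h^2|\bar F_h|).
\]
Truncate the modified Hamiltonian of $\theta^0$ at a fixed high order (see \S\ref{AppEnergy}), and cut
off the correction at large momenta. This gives a function $H'$, equal to $H$ outside a fixed compact
set, such that $H'=H+O(h^2)$ in $C^2$ and
\[
H'\circ\theta^0-H'=O(h^{N+2})\qquad\text{on }\{H\le\max U+3\}.
\]
Let $\Phi$ be smooth and nondecreasing, equal to $0$ below $\max U+1$ and to $1$ above $\max U+2$. Put
\[
f=\Phi(H')\,1_{\{p>0\}},\qquad g=\Phi'(H)\,p\,1_{\{p>0\}} .
\]
Both functions vanish near $\{p=0\}$, so they are smooth. Also $g$ is bounded, $\mu(g)>0$, and
$\nabla f$ is supported in a fixed compact set. Since $|\bar F_h|\ge h^N$, we have uniformly on phase
space
\[
f\circ\theta-f=h\bar F_h\,(g+O(h)),\qquad|\cO f-f|\le C\delta .
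\]
Define $\mu^\pm$ as before and let $d=|\mu^+-\mu|_{TV}$. Since $\mu\cO=\mu$, we have
$|\mu^--\mu|_{TV}\le d$, and by stationarity
\[
\mu^-(f\circ\theta-f)=\mu^+(f-\cO f)=(\mu^+-\mu)(f-\cO f).
\]
Therefore $h|\bar F_h|\,(\mu(g)-Cd-Ch)\le C\gamma h\,d$. This is the asserted lower bound.

The simplified Takahashi-Imada method is \eqref{modVerlet} with
$F_h(q)=-U'(q-\frac{h^2}{12}U'(q))$. Its deterministic energy drift was found by Hairer, McLachlan and
Skeel \cite{HMS}. Expanding in $h$, the term of order $h^2$ has mean zero, and
\[
\bar F_h=-\frac{h^4}{288}\cdot\frac1{2\pi}\int_0^{2\pi}U'''\,(U')^2\,dq+O(h^6).
\]
For $U'=\sin q+\cos2q$ the integral is $3\pi$. So $\bar F_h=-h^4/192+O(h^6)$.
\end{proof}

\section{Conclusion}

At fixed friction, the sampling error of GLA is governed by the size of the one-step energy error. At
weak friction, what matters is whether that error accumulates. The proof of Theorem~\ref{Accuracy}
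rests on four facts:
\begin{enumerate}
\item by volume preservation, the mean energy error equals the entropy dissipated by the thermostat;
\item by the existence of a modified energy, this error is proportional to the friction at thermal
momenta;
\item by the existence of adiabatic momenta, the integrator cannot pump energy at high momenta;
\item by volume preservation again, resonances are only shallow traps.
\end{enumerate}
The second and third facts use the variational structure, and the integrator of
Theorem~\ref{Failure} shows that the conclusion can fail without it.
\begin{quote}
{\em For an explicit variational splitting and an analytic periodic potential, an exponentially weak
thermostat is enough to sample the Boltzmann-Gibbs measure to the full order of the integrator.}
\end{quote}

\section{Appendix}

Let $\bar U$ be the Fourier series of $U$ restricted to $|m|\le K$, and let $\bar\theta_h$ be the
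integrator applied to $\bar U$. Each $C^j$ norm of $\bar U$ is bounded independently of $K$. Since
$|\nabla U-\nabla\bar U|\le\eta$,
\begin{equation} \label{truncation}
|\theta_h-\bar\theta_h|\le Ch\eta\qquad\text{everywhere.}
\end{equation}

\subsection{Lie Series}

Write $D_gf=\{f,g\}$ for the derivative of $f$ along the Hamiltonian flow $\varphi^g_t$. Let
$\Psi=\varphi_t^{g_s}\circ\dots\circ\varphi_t^{g_1}$. For a multi-index $\lambda\in\mathbb N^s$, let
$D^\lambda=D_{g_1}^{\lambda_1}\cdots D_{g_s}^{\lambda_s}$. Then
\begin{equation} \label{taylor}
\Big|f(\Psi(x))-\sum_{|\lambda|\le d}\frac{t^{|\lambda|}}{\lambda!}D^\lambda f(x)\Big|
\le e^s\,|t|^{d+1}\max_{|\lambda|=d+1}\sup|D^\lambda f| ,
\end{equation}
where the supremum is over the $s$ arcs that join $x$ to $\Psi(x)$. To see this, apply Taylor's formula
along the last arc to order $d$. Expand each resulting term along the preceding arc up to total order
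$d$, and continue. There is one remainder for each $\lambda$ with $|\lambda|=d+1$, with coefficient
$t^{d+1}/\lambda!$, and $\sum_\lambda1/\lambda!\le e^s$.

We also use the Baker-Campbell-Hausdorff (BCH) formula in Dynkin's form \cite{Ja}. As formal series,
\[
e^{D_{g_1}}\cdots e^{D_{g_s}}=e^{D_Z},\qquad Z=g_1+\dots+g_s+\sum_{l\ge2}Z^{(l)} .
\]
Here $Z^{(l)}$ is a linear combination of nested Poisson brackets of $l$ of the letters $g_i$, and the
absolute values of its coefficients sum to at most $C_s^l$. Indeed, the words of length $l$ in the
logarithm have total weight at most the coefficient of $t^l$ in $-\log(2-e^{st})$. The
Dynkin-Specht-Wever lemma replaces each word by $1/l$ times the corresponding nested commutator.

\subsection{Modified Energy} \label{AppEnergy}

\begin{proof}[Proof of Lemma~\ref{energy}]
By {\bf V1} and BCH, composition with $\bar\theta_h$ is formally $e^{hD_{H_\infty}}$, where
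$H_\infty=\sum_jh^jH_j$ and $H_0=\frac12|p|^2+\bar U$. Each $H_j$ is a combination of nested brackets
of $j+1$ letters $\frac12|p|^2$ and $\bar U$. By {\bf V2}, $H_j$ is constant for $0<j<r$, and we omit
these terms. The formal series $H_\infty$ is invariant under $\bar\theta_h$.

For $f=\sum f_{m,\lambda}e^{im\cdot q}p^\lambda$ and $\varrho\ge1$, let
$\|f\|_\varrho=\sum|f_{m,\lambda}|\varrho^{|\lambda|}$. This bounds $|f|$ on $\{|p|\le\varrho\}$. A
bracket of $j+1$ letters has degree at most $j+2$ in $p$ and contains only modes $|m|\le(j+1)K$. So
for $j\le K$, one more bracket with either letter multiplies the norm by at most $CK^2\varrho$. Hence
\begin{equation} \label{Hj}
\|H_j\|_\varrho\le C\varrho^2(CK^2\varrho)^j,\qquad j\le K .
\end{equation}
Let $H^{[K]}=\sum_{j\le K}h^jH_j$. Apply \eqref{taylor} to each $H_j$ with $d=K-j$ and $t=h$, and take
$\varrho=2R$. The terms of order at most $K$ in $h$ cancel by formal invariance. Since $hK^2R=1/K$, we
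obtain for $|p|\le R$
\[
|H^{[K]}\circ\bar\theta_h-H^{[K]}|\le C(K+1)R^2(C/K)^{K+1}\le e^{-K}.
\]
The last step holds because $R$ is bounded by a fixed power of $K$. On $\{|p|\le2R\}$ we have
$|\nabla H^{[K]}|\le CK^2R^2\le h^{-2}$. So by \eqref{truncation},
$|H^{[K]}\circ\theta_h-H^{[K]}|\le C\eta/h$ for $|p|\le R$.

Take a smooth cutoff $\zeta$ equal to $1$ on $\{|p|\le2\}$ and to $0$ on $\{|p|\ge3\}$, and set
\[
G=\zeta(p/R)\,(H^{[K]}-H)=\zeta(p/R)\Big(\bar U-U+\sum_{j=r}^Kh^jH_j\Big).
\]
Then \eqref{Hconserved} holds. On the support of $G$ we have $hK^2\jp\le4/K$. By \eqref{Hj} with
$\varrho=\jp$,
\[
|\partial_p^\lambda(h^jH_j)|\le C(j+2)^2\jp^{2-|\lambda|}(ChK^2\jp)^j,\qquad|\lambda|\le2 .
\]
Summing over $j\ge1$, and using $|\bar U-U|\le\eta$, gives the first bound in \eqref{Gbounds}.

For the second bound, the terms with $j\ge2r$ sum to at most
$C\jp^2(hK^2\jp)^{2r}\le Ch^r\jp^{2r+2}$, because $hK^4\le1$. Each $H_j$ with $r\le j<2r$ is a
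polynomial in $p$ of degree at most $2r+1$, whose coefficients are bounded independently of $K$.
Finally $\eta\le h^r$.
\end{proof}

\subsection{Geometry of Resonances}

Put $y=hp$. Near a resonant hyperplane with normal $m$, the integrator can move $y$ quickly in the
direction $m$. We construct a map close to the identity that is blind to all such motions. Let
\[
\Theta=(\sqrt n\,K^2)^n,\qquad w_j=w\,(6\Theta)^{j-n}\quad(1\le j\le n).
\]

\begin{lemma} \label{snap}
There is a smooth map $\Pi:\R^n\to\R^n$ with the following properties.
\begin{enumerate}
\item[(i)] $(m\cdot\nabla)\Pi=0$ at distance less than $w_1/2$ from any resonant hyperplane
$\{m\cdot y=2\pi l\}$.
\item[(ii)] $\Pi(y)=y$ at distance more than $2w$ from all resonant hyperplanes.
\item[(iii)] $|\Pi(y)-y|\le2w$, and
$|\partial^\lambda(\Pi-\mathrm{id})|\le Cw\,(C/w_1)^{|\lambda|}(\lambda!)^2$ for all $\lambda$.
\end{enumerate}
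\end{lemma}

\begin{proof}
We begin with an arithmetic fact: \emph{resonant hyperplanes that all pass within $d\le\Theta^{-3}$ of
a point $y$ have a common point within $\Theta d$ of $y$.}

Choose a maximal subfamily $\{m_i\cdot z=2\pi l_i\}$, $i\le j$, with independent normals. The Gram
determinant of the $m_i$ is a positive integer, and the singular values of the matrix with rows $m_i$
are at most $\sqrt nK^2$. So the least singular value is at least $(\sqrt nK^2)^{1-j}$, and the
subfamily has a common point $z$ with $|z-y|\le\Theta d$. Let $\Delta$ be a nonzero $j\times j$ minor
of this matrix; by Hadamard's inequality $|\Delta|\le\Theta$. For any other member $(m,l)$ of the
family, Cramer's rule shows that $\Delta m$ is an integer combination of the $m_i$. Hence
$\Delta(m\cdot z-2\pi l)\in2\pi\Z$. Its absolute value is at most $\Theta K^2(\Theta+1)d\le2$, so it
vanishes. This proves the fact.

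Call a nonempty intersection of resonant hyperplanes a \emph{flat}. For $1\le j\le n$, let $\Pi_j(y)$
be the orthogonal projection of $y$ onto a nearest flat of codimension $j$ if there is one within
distance $w_j$, and let $\Pi_j(y)=y$ otherwise. Ties are broken by a fixed enumeration. The measurable
map
\[
\Pi^0=\Pi_n\circ\dots\circ\Pi_1
\]
moves points by at most $2w$, and it fixes all points at distance more than $w$ from the resonant
hyperplanes.

We claim that $\Pi^0(y)=\Pi^0(y')$ whenever $y$ and $y'$ lie within $w_1$ of a resonant hyperplane and
$y-y'$ is normal to it. Call a pair $(y,y')$ \emph{$j$-aligned} if there is a flat $B$ of codimension
at least $j$ such that $y-y'\perp B$ and both points lie within $w_j$ of $B$. The given pair is
$1$-aligned. It suffices to show that $\Pi_j$ sends a $j$-aligned pair either to a single point or,
when $j<n$, to a $(j+1)$-aligned pair.

The flat $B$ is contained in a flat of codimension $j$. So $\Pi_j$ projects $y$ and $y'$ onto flats $A$
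and $A'$ of codimension $j$. Since $|y-y'|\le2w_j$, the flats $A$, $A'$ and $B$ all pass within $3w_j$
of $y$. As $3w\le\Theta^{-3}$, their intersection $B'$ is a flat that passes within $3\Theta w_j$ of
$y$. There are two cases.
\begin{itemize}
\item If $B'$ has codimension $j$, then $A=A'=B$, and so $\Pi_j(y)=\Pi_j(y')$.
\item Otherwise $B'$ has codimension at least $j+1$. The difference $\Pi_j(y)-\Pi_j(y')$ is a sum of
vectors normal to $A$, $B$ and $A'$, so it is normal to $B'$. Both points lie within
$(3\Theta+3)w_j\le w_{j+1}$ of $B'$.
\end{itemize}
This proves the claim.

Now take an even probability density, supported in the unit ball, whose derivatives satisfy the Gevrey
bounds $C^{|\lambda|+1}(\lambda!)^2$. Rescale it to radius $w_1/2$, and let $\Pi$ be its convolution
with $\Pi^0$. Property (i) follows from the claim. The convolution fixes the identity map, which gives
(ii). Property (iii) follows by putting all derivatives on the density.
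\end{proof}

\subsection{Adiabatic Momenta}

\begin{proof}[Proof of Lemma~\ref{momenta}]
We work in the variables $(q,y)$, with their canonical Poisson bracket, and put $\varepsilon=h^2$. Let
$S(q,y)=(q+y,y)$. Moving all drifts in {\bf V1} to the left gives
\begin{equation} \label{nearintegrable}
\bar\theta_h=S\circ\varphi_\varepsilon^{f_s}\circ\dots\circ\varphi_\varepsilon^{f_1},\qquad
f_i(q,y)=b_i\,\bar U(q+c_iy),
\end{equation}
where $c_i$ is the sum of the drift coefficients that precede the $i$th kick. Thus $\bar\theta_h$ is a
perturbation of size $\varepsilon$ of the integrable map $S$, uniformly in $y\in\R^n$.

\emph{Step 1: norms.} For functions of $y$ let
\[
|v|_\rho=\sum_\lambda\frac{\rho^{|\lambda|}}{(\lambda!)^2}\sup|\partial^\lambda v| .
\]
By the Leibniz rule this norm is submultiplicative. Set $\rho_0=c\,w_1/K^2$ with $c$ small, and
$\rho_j=(1-1/K)^j\rho_0$. For $j\le K+1$ we have $\rho_j\ge\rho_0/4$. Since
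$\sup_l(l+1)^2(1-1/K)^l\le CK^2$, we also have
\[
|\nabla v|_{\rho_{j+1}}\le CK^2\rho_0^{-1}|v|_{\rho_j}\qquad(j\le K).
\]
For $1\le j\le K+1$, let $\cA_j$ be the space of real functions
$f=\sum_{|m|\le jK}f_m(y)e^{im\cdot q}$ with finite norm $\|f\|_j=\sum_m|f_m|_{\rho_j}$. A derivative
in $q$ costs a factor $CK^2$. By Lemma~\ref{snap}(iii), $|\nabla\Pi|_{\rho_0}\le Cw/w_1$. So with
$\Lambda=CK^4/\rho_0$,
\begin{equation} \label{brackets}
\|\{f,g\}\|_{i+j}\le\Lambda\|f\|_i\|g\|_j\quad(i+j\le K+1),\qquad\|\{\Pi,f\}\|_j\le\Lambda\|f\|_j .
\end{equation}
Here and below $\Pi$ is treated one component at a time. Since $\rho_0K^2\le1$, the functions
$e^{im\cdot y}$ and $e^{ic_im\cdot y}$ have bounded norm for $|m|\le K(K+1)$. Hence
\[
\|f\circ S\|_j\le C\|f\|_j,\qquad\|f_i\|_1\le C .
\]

\emph{Step 2: small divisors.} Let $\zeta_*$ be an even function on $\R$ that equals $1$ on
$[-\frac18,\frac18]$, is supported in $(-\frac14,\frac14)$, and has $l$th derivative bounded by
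$C^{l+1}(l!)^2$. For $m\in\cM$ put
\[
\zeta_m(y)=\sum_{l\in\Z}\zeta_*\Big(\frac{m\cdot y-2\pi l}{w_1}\Big),\qquad
d_m(y)=\frac{1-\zeta_m(y)}{e^{im\cdot y}-1},
\]
and put $\zeta_0=1$, $d_0=0$. As a function of $m\cdot y$, the $l$th derivative of $d_m$ is at most
$(C/w_1)^{l+1}(l!)^2$. So $|d_m|_{\rho_0}\le C/w_1$. For $F\in\cA_j$ with $j\le K$, define
$\mathcal TF=\sum_md_mF_me^{im\cdot q}$. Then $\|\mathcal TF\|_j\le(C/w_1)\|F\|_j$, and
\begin{equation} \label{homological}
F+\mathcal TF-(\mathcal TF)\circ S=\sum_m\zeta_mF_me^{im\cdot q}.
\end{equation}
By Lemma~\ref{snap}(i), $\zeta_m\,(m\cdot\nabla)\Pi=0$ for each $m$. Therefore the right-hand side of
\eqref{homological} Poisson-commutes with $\Pi$.

\emph{Step 3: a formal invariant.} In this step $\varepsilon$ is a formal variable, and identities are
understood modulo $\varepsilon^{K+1}$. We look for $\chi=\sum_{j=1}^K\varepsilon^j\chi_j$, with
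$\chi_j\in\cA_j$, such that $e^{D_\chi}\Pi$ is invariant under \eqref{nearintegrable}. The map $S$ is
symplectic and $\Pi\circ S=\Pi$. So the condition is
\[
e^{-D_\chi}\,e^{\varepsilon D_{f_1}}\cdots e^{\varepsilon D_{f_s}}\,e^{D_{\chi\circ S}}\,\Pi=\Pi .
\]
By BCH the product of exponentials is $e^{D_Z}$, where
\[
Z=\chi\circ S-\chi+F,\qquad F=\varepsilon\sum_if_i+\sum_{l\ge2}Z^{(l)} .
\]
The coefficient of $\varepsilon^j$ in $F$ lies in $\cA_j$ and involves only $\chi_1,\dots,\chi_{j-1}$.
Hence the equation $\chi=-\mathcal TF$ defines $\chi$ recursively. By \eqref{homological}, $D_Z\Pi=0$,
as required.

To estimate $\chi$, let $\varepsilon_0=c\,w_1^2/\Lambda$ and
$x_j=\sum_{i\le j}\varepsilon_0^i\|\chi_i\|_i$, with $x_0=0$. The BCH bound and \eqref{brackets} give a
constant $C_1\ge1$ such that
\[
x_j\le\frac{C_1}{w_1}\Big(\varepsilon_0+\sum_{l\ge2}C_1^l\Lambda^{l-1}(\varepsilon_0+x_{j-1})^l\Big).
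\]
Suppose that $x_{j-1}\le2C_1\varepsilon_0/w_1$. If the constant $c$ in $\varepsilon_0$ is small enough,
the sum over $l$ is at most $C\Lambda\varepsilon_0^2/w_1^2\le\varepsilon_0$. Then $x_j$ obeys the same
bound. By induction, $\Lambda x_K\le2C_1c\,w_1\le1$. Writing
$e^{D_\chi}\Pi=\Pi+\sum_{j=1}^K\varepsilon^jI_j$, we conclude from \eqref{brackets} that
\begin{equation} \label{Ij}
\sum_{j=1}^K\varepsilon_0^j\|I_j\|_j\le e^{\Lambda x_K}-1\le2 .
\end{equation}

\emph{Step 4: truncation.} The definitions give
\[
w_1\ge cK^{2-17n^2},\quad\rho_0\ge cK^{-17n^2},\quad\Lambda\le CK^{17n^2+4},\quad
\varepsilon_0\ge cK^{-51n^2}\ge h .
\]
Return to $\varepsilon=h^2$, so that $\varepsilon/\varepsilon_0\le h$. Let $I_0=\Pi$ and
$I=\sum_{j=0}^K\varepsilon^jI_j$. Apply \eqref{taylor} to each $I_j\circ S$, with $d=K-j$ and
$t=\varepsilon$. The terms of order at most $K$ cancel by Step 3. By \eqref{brackets}, each operator
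$D_{f_i}$ costs a factor $C\Lambda\le1/\varepsilon_0$. Together with \eqref{Ij}, this gives
\[
|I\circ\bar\theta_h-I|\le C(K+1)(\varepsilon/\varepsilon_0)^{K+1}\le e^{-K}\qquad\text{everywhere.}
\]
Also by \eqref{Ij},
\[
|\partial_y^\lambda(I-\Pi)|\le Ch\rho_0^{-|\lambda|}\quad(|\lambda|\le2),\qquad|\nabla_qI|\le ChK^2 .
\]

Set $J(q,p)=I(q,hp)/h$. Using Lemma~\ref{snap}(iii) and $h\le K^{-60n^2}$, we find
\begin{gather*}
|J-p|\le(2w+Ch)/h\le R/K,\qquad|\nabla_p^2J|\le Ch\rho_0^{-2}\le1/K,\\
|\nabla_pJ-\nabla\Pi(hp)|\le Ch/\rho_0\le1/K .
\end{gather*}
Moreover $|\nabla\Pi|\le Cw/w_1\le CK^{2n^2-2n}\le L-1$, and by Lemma~\ref{snap}(ii),
$\nabla\Pi(hp)=\mathrm{Id}$ outside $\cR$. Finally, $J$ is Lipschitz in $(q,p)$ with constant at most
$1/h$. So \eqref{truncation} gives $|J\circ\theta_h-J|\le e^{-K}/h+C\eta\le C\eta/h$.
\end{proof}

\end{document}
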